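# A Short Proof for Learning Useful Horn Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Greiner and Schuurmans's AdComp algorithm uses sampled queries to hill-climb through the Horn approximations of a propositional theory. Their main theorem asserts that, with high probability, every step is an improvement and the output is nearly a local optimum. Its proof distinguishes two kinds of mistake in each of two searches. This note replaces those four cases with one count, the expected number of inaccurate estimates. One constant must first be corrected: the theorem is false with the printed sample size, whose leading factor should be 8 rather than 2. We prove every conclusion with the factor 8 and show that no smaller factor works. We also bound the number of rounds polynomially, and recover every conclusion for the unmodified code by giving it a smaller confidence parameter.

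## 1 Introduction

Selman and Kautz [SK91] proposed answering queries to a theory $\Sigma$ by means of Horn theories $S$ and $W$ with $S\models\Sigma\models W$. Such a pair settles a query $\sigma$ if $W\models\sigma$ or $S\not\models\sigma$. Greiner and Schuurmans [GS92] introduced AdComp to find a pair that settles many of a user's queries. This note reproves their Theorem 1, addressing three issues along the way.

**Issue 1: Four Cases.** The proof in [GS92] bounds the probability of climbing wrongly, and then that of stopping wrongly, in the search for $S$. It handles the corresponding two events for $W$ by analogy. None of these distinctions is needed.

**Issue 2: The Sample Size.** That proof applies a tail bound for variables in an interval of length 1 to differences that take values in $\{-1,0,1\}$. This affects the statement as well as the proof: the printed theorem fails for $\Sigma=\{a\vee b\}$. We make the smallest change to the leading constant that repairs it.

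**Issue 3: The Number of Rounds.** The sample size in round $j$ grows with $\ln j$, so even the claim of polynomial time *per decision* needs a bound on $j$. The main proof supplies one. A refinement bounds $j$ itself polynomially, which [GS92, Subsection 2.6] does not do.

The closest earlier work is [GS92] itself, from which we keep the use of an exponential tail bound and the $1/j^2$ allocation of error among rounds. Reasoning deterministically on the event that all estimates are accurate is a standard device, called the "clean event" method in [Sli19, Chapter 1]. Thus the simplification is in the structure of the argument, and the tools are classical.

The PALO algorithms [GJ92, Gre96] give analogous guarantees for general hill-climbing. As I recall them, their proofs also enumerate kinds of mistake, and their sample sizes scale with the squared range of the observations. I have not checked their full texts, and I claim no priority for that scaling.

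Section 2 describes the algorithm and states the theorem. Section 3 gives two extensions, which the main proof does not use. The proof is in Appendix A, and Appendix B shows that its constant is optimal.

## 2 The AdComp Algorithm

Subsection 2.1 fixes notation that treats the two searches together. Subsection 2.2 gives the algorithm and its guarantee. Subsections 2.3 and 2.4 provide the one statistical fact and the one cost estimate that the proof needs.

### 2.1 The Approach

**Approximations.** Let $\Sigma$ be a set of clauses over $L\ge1$ variables, and let $K\ge\max\{1,|\Sigma|\}$ be the user's polynomial size bound. An *approximation* is a pair $\Upsilon=\langle S,W\rangle$ of Horn theories over these variables, each with at most $K$ clauses, such that $S\models\Sigma\models W$. Its components are the *strengthening* $S$ and the *weakening* $W$.

**Scores.** Queries are drawn independently from a fixed, unknown distribution. Each is a conjunction of formulas whose negations are Horn. Let $d(T,\sigma)$ be 1 if $T\models\sigma$ and 0 otherwise, and put
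$$c(\Upsilon,\sigma)=d(W,\sigma)+1-d(S,\sigma),\qquad \mathrm C[\Upsilon]=E[c(\Upsilon,\sigma)].$$
Since $S\models W$, the score $c$ is always 0 or 1.

**Neighbors.** The strengthenings searched in [GS92] retain one positive literal of each non-Horn clause of $\Sigma$. A neighbor shifts that choice cyclically, in either direction, in one clause. Hence $S$ has at most $2K$ neighbors.

A weakening $W$ is stored with a set $\Omega$ of at most $K$ non-Horn consequences of $\Sigma$. A neighbor adds an unsubsumed Horn resolvent of a clause of $W$ and a clause of $\Omega$. It deletes the clauses this resolvent subsumes and, if room is still needed, one chosen clause of $W$. Hence $W$ has at most $K^3$ neighbors. When $W$ changes, $\Omega$ is updated by one pass of resolution and subsumption, then truncated to at most $K$ clauses.

**Moves.** A *move* $\Upsilon\to\Upsilon'$ replaces either component by one of its neighbors. Its *gain*, and its *estimated gain* on queries $\sigma_1,\dots,\sigma_n$, are
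$$g=\mathrm C[\Upsilon']-\mathrm C[\Upsilon],\qquad \hat g=\frac1n\sum_{i=1}^n\bigl(c(\Upsilon',\sigma_i)-c(\Upsilon,\sigma_i)\bigr).$$
Both are unaffected by the component that does not move, because its contribution cancels.

### 2.2 AdComp's Behavior

We write the leading constant of the sample size as a parameter $\kappa$.

> **Algorithm AdComp$_\kappa(\Sigma,\epsilon,\delta,K)$**
>
> Begin with the initial approximation and set $\Omega$ of [GS92], with both components *active*. (The proof works for any starting point.) In round $j=1,2,\dots$:
>
> 1. Let $N_j$ be the largest of 1 and the sizes of the two current neighborhoods. Set
> $$\lambda_j=\ln\frac{2\pi^2j^2N_j}{3\delta},\qquad n_j=\left\lceil\frac{\kappa\lambda_j}{\epsilon^2}\right\rceil .$$
> 2. Draw $n_j$ fresh queries. Answer each one that the current theories or their neighbors settle, and answer "I don't know" to the others.
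> 3. For each active component, take one of its moves with $\hat g\ge\epsilon/2$. If it has none, *freeze* that component permanently.
> 4. If both components are frozen, return them.

The algorithm printed in [GS92] is AdComp$_2$. Its two acceptance tests, Equations 2 and 3 there, both read $\hat g\ge\epsilon/2$ in this notation. The convention $N_j\ge1$ only avoids $\ln0$.

**Theorem 1.** *Let $\epsilon>0$ and $0<\delta<1$. With probability at least $1-\delta$, AdComp$_8$ halts, and the strengthenings $S_1,\dots,S_n$ and weakenings $W_1,\dots,W_m$ that it visits have the following properties.*

1. *Every step strictly improves the expected score. For all applicable $i,k$,*
$$\mathrm C[\langle S_{i+1},W_k\rangle]>\mathrm C[\langle S_i,W_k\rangle],\qquad \mathrm C[\langle S_i,W_{k+1}\rangle]>\mathrm C[\langle S_i,W_k\rangle].$$
2. *The output is an $\epsilon$-local optimum. For all neighbors $S'$ of $S_n$ and $W'$ of $W_m$,*
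$$\mathrm C[\langle S_n,W_m\rangle]\ge\mathrm C[\langle S',W_m\rangle]-\epsilon,\qquad \mathrm C[\langle S_n,W_m\rangle]\ge\mathrm C[\langle S_n,W'\rangle]-\epsilon.$$

*Moreover, in such a run each decision to move or stop uses time and samples polynomial in $K$, $L$, $1/\epsilon$, $\ln(1/\delta)$ and the length of the queries.*

(See Appendix A.) The change from 2 to 8 cannot be avoided.

**Proposition 2.** *For every $0<\kappa<8$, Theorem 1 is false for AdComp$_\kappa$.*

Appendix B proves this by extending the following counterexample to the printed case.

**Example.** Let $\Sigma=\{a\vee b\}$, and let each query be $a$ or $b$ with equal probability. The initial weakening is empty and has no neighbors. The initial strengthening is $\{a\}$, and its only neighbor is $\{b\}$. This move has gain 0, so taking it violates part 1. Each query $a$ contributes $+1$ to $n_1\hat g$, and each query $b$ contributes $-1$.

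Take $\kappa=2$, $\epsilon=1$ and $\delta=0.01$. Then $n_1=\lceil2\ln(200\pi^2/3)\rceil=13$. The move is taken when at least 10 queries equal $a$, which has probability
$$\frac{286+78+13+1}{2^{13}}>0.046>\delta .$$
Counting $\{b\}$ twice, once for each direction of shift, does not help. Then $n_1=15$, and the probability is $576/2^{15}>0.017$. □

### 2.3 Statistical Foundations

Let $\bar X$ be the average of $n$ independent copies of a variable $X\in[-1,1]$ with mean $\mu$. Hoeffding's inequality [Hoe63] states that, for $t>0$,
$$\Pr[\bar X-\mu\ge t]\le e^{-nt^2/2},\qquad\text{and hence}\qquad \Pr[\,|\bar X-\mu|\ge t\,]\le2e^{-nt^2/2}. \tag{1}$$

For completeness, here is the textbook proof. The function $\psi(s)=\ln E[e^{s(X-\mu)}]$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $X$ under the distribution reweighted in proportion to $e^{sX}$, which is at most 1. Thus $\psi(t)\le t^2/2$. Markov's inequality applied to $e^{nt(\bar X-\mu)}$ bounds the first probability by $e^{n\psi(t)-nt^2}\le e^{-nt^2/2}$. Applying this to $-X$ as well gives the second bound.

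If $X$ lies in an interval of length 1, rescaling improves the exponent to $-2nt^2$. Appendix A therefore also works with $\kappa=2$ whenever the range assumption implicit in [GS92] holds.

### 2.4 Efficiency

Satisfiability of a propositional Horn formula is decidable in linear time [DG84]. A Horn theory $T$ entails a query exactly when $T\wedge\neg\rho$ is unsatisfiable for every conjunct $\rho$ of the query. So $d(T,\sigma)$ is computable in polynomial time.

Round $j$ needs at most $(2N_j+2)n_j$ values of $d$, and $N_j\le2K^3$. Listing the neighbors and updating $\Omega$ take polynomially many operations on clauses. In every run, therefore, the cost of round $j$ is polynomial in $\ln j$ and the parameters listed in Theorem 1.

## 3 Extensions

In this section, $0<\epsilon\le1$.

**Extension 1. Polynomially Many Rounds.** *With probability at least $1-\delta$, AdComp$_8$ satisfies the conclusions of Theorem 1 and halts within*
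$$1+\frac{12}{\epsilon}\ln\frac{(20K)^3}{\epsilon^2\delta}$$
*rounds.*

The idea is to guarantee a definite gain per step, as is usual in approximate local search; see, for example, [OPS04]. Here this requires no additional samples.

*Proof.* Note that $\lambda_j>1$, and put $\eta_j=\epsilon/(6\lambda_j)$. Call a move examined in round $j$ *misjudged* if $g\le\eta_j$ and $\hat g\ge\epsilon/2$, or if $g>\epsilon$ and $\hat g<\epsilon/2$. Given the earlier rounds, $g$ is fixed, so at most one of these is possible. The one-sided form of (1) bounds its probability by
$$e^{-n_j(\epsilon/2-\eta_j)^2/2}\le e^{-\lambda_j(1-1/(3\lambda_j))^2}\le e^{2/3}e^{-\lambda_j}<2e^{-\lambda_j}.$$
The count (2) in Appendix A then shows that, with probability at least $1-\delta$, no move is misjudged.

In that case every move of a component that freezes has gain at most $\epsilon$, and every step in round $j$ gains more than $\eta_j$. Put $A=4\pi^2K^3/(3\delta)$, so that $\lambda_j\le\ln(Aj^2)$. If each of the first $R$ rounds contains a step, then $0\le\mathrm C\le1$ forces
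$$R<\frac6\epsilon\ln(AR^2).$$
Substituting $\ln R\le\epsilon R/24+\ln(24/\epsilon)$ gives $R<(12/\epsilon)\ln(576A/\epsilon^2)$. Finally, $576A<(20K)^3/\delta$, and a round with no step is the last. □

**Extension 2. Keeping the Printed Code.** *Run AdComp$_2$ with confidence parameter $\delta_0=(\epsilon\delta/(40K^3))^{16}$. With probability at least $1-\delta$, it satisfies the conclusions of Theorem 1 and halts within $\lceil4/\epsilon\rceil$ rounds.*

*Proof.* Now $n_j\ge2\epsilon^{-2}\ln(1/\delta_0)$. Given the earlier rounds, (1) shows that a move has $|\hat g-g|\ge\epsilon/4$ with probability at most $2\delta_0^{1/16}=\epsilon\delta/(20K^3)$. Each of the first $\lceil4/\epsilon\rceil\le5/\epsilon$ rounds examines at most $4K^3$ moves. So, with probability at least $1-\delta$, all their estimates err by less than $\epsilon/4$.

In those rounds, a move taken then gains more than $\epsilon/4$, and a move that fails the test gains less than $3\epsilon/4$. Since $0\le\mathrm C\le1$, one of those rounds contains no step, and the algorithm halts. The cost is polynomial because $\ln(1/\delta_0)=16\ln(40K^3/(\epsilon\delta))$. □

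## 4 Conclusion

AdComp's guarantees follow from one fact: with probability at least $1-\delta$, every gain it estimates is correct to within $\epsilon/2$. Establishing this requires no distinction between strengthenings and weakenings, or between climbing and stopping. The shorter argument attains the optimal leading constant, 8, and leaves the logarithmic factor in the original sample size unchanged.

## A Proof of Theorem 1

Call an estimate *inaccurate* if $|\hat g-g|\ge\epsilon/2$.

Condition on any history that reaches round $j$. This fixes $N_j$, $n_j$ and the at most $2N_j$ moves to be examined. Each $\hat g$ is an average of $n_j$ independent copies of a variable in $[-1,1]$ with mean $g$. By (1), the expected number of inaccurate estimates in this round is at most
$$2N_j\cdot2e^{-n_j\epsilon^2/8}\;\le\;2N_j\cdot2e^{-\lambda_j}\;=\;\frac{6\delta}{\pi^2j^2}. \tag{2}$$
The last expression does not depend on the history, and its sum over all $j\ge1$ is $\delta$. Hence, with probability at least $1-\delta$, no estimate in the entire run is inaccurate.

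In such a run, every move examined satisfies
$$\hat g\ge\epsilon/2\;\Longrightarrow\;g>0,\qquad\qquad \hat g<\epsilon/2\;\Longrightarrow\;g<\epsilon .$$
The first implication applies to each move taken. The second applies to all moves of a component when it freezes. As a gain does not depend on the other component, these are parts 1 and 2.

Every round but the last therefore raises $\mathrm C$, so no two rounds begin with the same approximation. There are at most $4^L$ clauses, and hence at most $(4^L+1)^{2K}$ approximations. Thus the run halts and $\ln j=O(KL)$ throughout, so Subsection 2.4 gives the stated cost. □

## B Proof of Proposition 2

Use the instance in the Example. Fix $\epsilon\in(0,1]$, put $x=\epsilon/2$, and let $\delta\to0$. Then $n=n_1\sim\kappa\epsilon^{-2}\ln(1/\delta)$.

The move of gain 0 is taken if exactly $k=\lceil n(1+x)/2\rceil$ queries equal $a$. By Stirling's formula, this has probability
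$$\binom nk2^{-n}=e^{-n(I(x)+o(1))}=\delta^{\,\kappa I(\epsilon/2)/\epsilon^2+o(1)},$$
where
$$I(x)=\frac{1+x}{2}\ln(1+x)+\frac{1-x}{2}\ln(1-x)=\frac{x^2}{2}+O(x^4).$$
As $\epsilon\to0$, the quantity $\kappa I(\epsilon/2)/\epsilon^2$ tends to $\kappa/8<1$. Choose $\epsilon$ so that it is below 1. Then part 1 fails with probability greater than $\delta$ for all sufficiently small $\delta$. □
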